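# A sharp compression law for data of low intrinsic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment matching reduces any bounded cloud of objects in $\mathbb R^m$ to $O(\log^m(1/\varepsilon))$ weighted objects, while changing analytic symmetric functions by at most $\varepsilon$. One may hope that, for structured data, the ambient dimension $m$ can be replaced by the intrinsic dimension $D$. We determine what intrinsic dimension actually buys. Let the objects lie on a $D$-dimensional $C^s$ surface or, with $s=1$, on a set of box-counting dimension $D$. We prove that the best worst-case error with $n$ weighted objects is

$$\prod_{k\ge0}\min\Big\{1,\ \tfrac1n\tbinom{m+k}{k}\Big\}^{(1+o(1))\,s/D}$$

whenever $D\log m=o(\min\{m,\log n\})$. The error is therefore approximately log-normal in $n$ until $n$ is exponential in $m$. After that it equals $\exp[-(1+o(1))\,s m^2n^{1/m}/(eD)]$. The upper bound comes from matching moments of different orders at all scales at once. The lower bound holds even for sigmoid neurons and synthetic objects.

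## 1 Introduction

Modern datasets have very many coordinates. Wang et al. (2025) showed that datasets and neural networks can nevertheless be compressed to $n$ weighted objects with error $\exp(-\alpha n^{1/m})$, where $m$ is the dimension of one object. A quick estimate shows how much this rate suffers from dimension. For an embedding with $m=1000$, a budget of $n=10^{12}$ gives $n^{1/m}\approx1.03$. Matching all moments up to order five already takes about $8\times10^{12}$ objects.

Those authors point out that real data often have a much smaller intrinsic dimension, about $10$ for language, and suggest that this could relieve the problem. That leaves a quantitative question:

> If the objects lie on a $D$-dimensional set in $\mathbb R^m$, how does the optimal compression error depend on $n$, $m$ and $D$ together?

Write $N_k=\binom{m+k}{k}$ for the number of moments of order at most $k$, and put

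$$S(n)=\sum_{k\,:\,N_k\le n}\log\frac{n}{N_k}.\tag{1}$$

The answer is that the error is $\exp[-(1+o(1))\,(s/D)\,S(n)]$, where $s$ is the smoothness of the set. The ambient dimension alone fixes the shape of this curve. The intrinsic geometry enters only through the factor $s/D$. Our contributions are:

1. A multiscale moment-matching algorithm and a lower bound for all algorithms, which agree including the leading constant in the exponent (Section 4).
2. A dynamical lottery ticket theorem with the same sharp rate (Section 5).
3. The resulting scaling law in high ambient dimension, where stretched-exponential decay sets in only at exponentially large $n$ (Section 6).

The proofs of the main results are in the Appendix.

## 2 Problem Setting

**Objects and symmetric functions.** The objects $w_1,\dots,w_d$, which need not be distinct, lie in the closed unit ball $B\subset\mathbb R^m$. They may be data points or neurons. Let $\mu=\frac1d\sum_i\delta_{w_i}$. We consider symmetric functions $h(\int g\,d\mu)$ with $h$ Lipschitz, so it is enough to control $\int g\,d\mu$. For sums in place of averages, multiply the errors by $d$.

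**Assumption 1.** Fix $0<\rho\le1$. The function $g$ belongs to the class $\mathcal G$ of functions that are holomorphic on $\{z\in\mathbb C^m:\operatorname{dist}(z,B)<\rho\}$ and bounded there by $1$.

The sigmoid $\sigma(z)=1/(1+e^{-z})$ satisfies $|\sigma|\le1$ on $|\operatorname{Im}z|\le\pi/2$. Hence $\mathcal G$ contains all the *sigmoid features*

$$w\mapsto\sigma(\langle x,(w,1)\rangle),\qquad x\in\mathbb R^{m+1},\ |x|\le1.\tag{2}$$

**Intrinsic dimension.** We treat rough and smooth sets together.

**Definition 1.** Let $X\subset B$ and $D\ge1$.

- $X$ is a *$(D,1)$-set* if, for every $0<r\le1$, it can be covered by at most $(3/r)^D$ balls of radius $r$.
- For integers $s\ge2$ and $D<m$, $X$ is a *$(D,s)$-set* if it lies on the graph of a $C^s$ map $\varphi:\mathbb R^D\to\mathbb R^{m-D}$ whose derivatives of orders $1,\dots,s$ have operator norm at most $1$.

**Definition 2.** The *optimal compression error* is

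$$\mathcal E(n)=\sup_\mu\ \inf_{\mu'}\ \sup_{g\in\mathcal G}\Big|\int g\,d(\mu-\mu')\Big|.$$

Here $\mu$ ranges over empirical measures of any size on $(D,s)$-sets, and $\mu'$ over probability measures on at most $n$ of the original objects.

The quantity $\mathcal E_\sigma(n)$ is defined likewise, with two changes that favor the compressor. The $n$ atoms of $\mu'$ may lie anywhere in $B$, and $g$ ranges only over the features (2). Thus $\mathcal E_\sigma\le\mathcal E$.

**Notation.** Norms are Euclidean, logarithms are natural, and $m,n\ge2$. For real $u>0$, let $\kappa(u)=\#\{k\ge0:N_k\le u\}$. Then (1) reads

$$S(u)=\int_0^\infty\kappa(ue^{-t})\,dt.\tag{3}$$

We also write

$$H=\min\{m,\log n\},\qquad \omega=\frac{D\log m}{H}.$$

## 3 Related Works

**Universal compression.** Wang et al. (2025) combine clustering with the theorem of Tchakaloff (1957). They show that the size $\log^m(1/\varepsilon)$ is optimal for clouds that fill a region of $\mathbb R^m$, with constants depending on $m$. Wang, Wang and Ziyin (2026) compress deep networks. They obtain the exponent $D$ when the inputs have an exact *analytic* parameterization by $D$ variables. Neither work determines the rate for fractal or finitely smooth data.

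**Intrinsic dimension.** Hamm and Steinwart (2021) study Gaussian kernel methods under a box-counting assumption, and their general rates retain a factor $\log^{m+1}$ of the sample size. Altschuler et al. (2019) obtain polylogarithmic ranks with exponent $O(D)$ on manifolds whose derivatives of all orders are controlled. Takhanov (2026) studies power-law exponents of kernel widths, including on fractals.

Pluripotential theory already shows that thin sets can behave like full-dimensional ones. Products of very thin Cantor sets can be non-pluripolar, and so can smooth curves in $\mathbb C^2$ (Diederich and Fornæss, 1982; Levenberg, 2006). The survival of the exponent $m$ is consistent with these examples. Our contribution is the joint law in $n$, $m$, $D$ and $s$. We know of no earlier matching bounds for it, even up to a constant factor in the exponent.

**Techniques.** Using higher polynomial degrees on larger clusters is familiar from fast methods for integral operators (Sauter, 2000; Börm et al., 2005). Our lower bound uses interpolation determinants of clustered points, which Bombieri and Pila (1989) bound from above and we bound from below. It also uses a multiplicity estimate of the kind common in transcendence theory (Waldschmidt, 1979), and a volume comparison in the tradition of Kolmogorov and Tikhomirov (1959).

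## 4 The Compression Law

### 4.1 Moment Matching at Every Scale

Consider first $s=1$. A budget of $n$ objects pays for matching moments up to order $k$ in $n/N_k$ clusters. These clusters have radius about $(N_k/n)^{1/D}$. The direct adaptation of cluster-and-match to dimension $D$ therefore guarantees an error of about $(N_k/n)^{(k+1)/D}$, for one value of $k$ that we may choose.

We can instead use many values of $k$ together. Subtract a high-order Taylor polynomial on a large cluster. The remainder is small and still analytic, so we can expand it again, to a lower order, on each subcluster. The gains from successive scales multiply, while the numbers of constraints only add.

On a smooth surface we expand in coordinates adapted to the surface. For $s\ge2$, write $w=(t,u)\in\mathbb R^D\times\mathbb R^{m-D}$, and let $P_c$ be the Taylor polynomial of $\varphi$ at $c$ of degree $s-1$. The *local monomials of order below $k$* at $c$ are

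$$(t-c)^\beta\,(u-P_c(t))^\alpha,\qquad |\beta|+s|\alpha|<sk.\tag{4}$$

For $s=1$, put $t=w$ and omit $u$. Dividing each entry of $\beta$ by $s$ with remainder shows that there are at most $s^DN_{k-1}$ such monomials.

Let $X_0$ be the set of $t$-coordinates of $X$. In both cases, for $0<r\le1$, the set $X_0$ contains an $r$-net of size at most $(6/r)^D$.

> **Algorithm 1: multiscale moment matching**
>
> **Input:** objects on a $(D,s)$-set, a budget $n$, and a ratio $0<\lambda\le1/4$.
>
> 1. **Scales.** Set $r_j=\rho\lambda^j/5$ and $k_j=\kappa\big(n2^{-j}(r_j/6s)^D\big)$. Let $J$ be the last $j\ge1$ with $k_j\ge1$. If there is none, set $J=0$ and return any one object.
> 2. **Clustering.** For $1\le j\le J$, choose an $r_j$-net $C_j\subset X_0$ of size at most $(6/r_j)^D$. Attach each object to a center in $C_J$ within $r_J$ of its $t$-coordinate. For $j\ge2$, attach each center in $C_j$ to a parent in $C_{j-1}$ within distance $r_{j-1}$. The *cell* of a center consists of the objects descending from it.
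> 3. **Matching.** Find nonnegative weights on at most $n$ objects that preserve, in every cell of every level $j$, the integrals of the local monomials of order below $k_j$.

**Theorem 1 (Multiscale compression).** *Step 3 is always possible. The output $\mu'$ is a probability measure, and for every $g\in\mathcal G$,*

$$\Big|\int g\,d(\mu-\mu')\Big|\le2\,(4\lambda)^{s(k_1+\dots+k_J)}.$$

*Consequently, for every $\Lambda\ge3$,*

$$\mathcal E(n)\le2\exp\Big[-\Big(1-\frac3\Lambda\Big)\frac sD\,S\Big(n\Big(\frac{\rho e^{-\Lambda}}{60s}\Big)^{D}\Big)\Big].\tag{5}$$

### 4.2 No Algorithm Does Better

**Theorem 2 (Lower bound).** *Let $m\ge4$, and choose $\Lambda$ so that*

$$\tau:=D(\Lambda-\log16)-\log(8m^3)>0.$$

*Then, with $C_s$ depending only on $s$,*

$$\Big(1-\frac3m\Big)\log\frac1{\mathcal E_\sigma(n)}\le\frac{s\Lambda}{\tau}\,S(m^5n)+C_s(\Lambda+\log m)\,\kappa(m^5n).\tag{6}$$

The usual lower bound tests the square of a polynomial that vanishes on the retained objects. Squaring costs a factor of two in the exponent, so we take another route.

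We build a tree of clusters whose leaves have a large Vandermonde determinant. We first treat the contraction ratio as a formal variable and bound the order to which the determinant vanishes. The determinant has integer coefficients, which turns this algebraic bound into a numerical one. The moment vectors of measures on the leaves then fill a simplex too large for $n$-atom measures to approximate.

### 4.3 The Sharp Rate

**Theorem 3 (Compression law).** *There are $c,C>0$, depending only on $s$ and $\rho$, such that whenever $\omega\le c$,*

$$\exp\Big[-(1+C\sqrt\omega)\frac sD S(n)\Big]\le\mathcal E_\sigma(n)\le\mathcal E(n)\le\exp\Big[-(1-C\sqrt\omega)\frac sD S(n)\Big].\tag{7}$$

*In particular, for fixed $s,\rho$ and any sequence of $(n,m,D)$ with $\omega\to0$,*

$$\log\frac1{\mathcal E(n)}\sim
\begin{cases}
\dfrac{s\,(\log n)^2}{2D\,\log(m/\log n)}&\text{if }(\log n)/m\to0,\\[3mm]
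\dfrac{s\,m^2}{eD}\;n^{1/m}&\text{if }(\log n)/m\to\infty.
\end{cases}\tag{8}$$

To compare with a single scale, draw the curve $k\mapsto\log(n/N_k)$. The single-scale guarantee corresponds to the largest rectangle under it, whereas $S(n)$ is the whole area. The rectangle accounts for $1/2$ of the area in the first regime and $1/e$ in the second. Algorithm 1 thus raises the single-scale error bound to the power $2s$ or $es$, respectively, and no larger power is possible.

The law also holds for manifolds covered by $A$ rotated graphs, provided $\log A=o(H)$. One compresses each piece with budget $\lfloor n/A\rfloor$, and Lemma 1 shows that the loss is negligible.

Some lower restriction on $n$ is necessary in (7). Random subsampling gives $\mathcal E_\sigma(n)=O(n^{-1/2})$ in every dimension. The first formula in (8) overtakes this rate only at roughly $n=m^{D/s}$.

## 5 Dynamical Lottery Tickets

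Now let the objects be the neurons of the network

$$f(x)=\sum_ic_i\,\sigma(\langle x,\theta_i\rangle),\qquad |x|\le1,$$

with $c_i=1/d$ and initial parameters $\theta_i=(w_i,1)$. A *ticket* keeps at most $n$ neurons and gives them new nonnegative weights $c_i$ summing to one. Both networks are trained by

$$\theta_i\leftarrow\theta_i-\eta_j\,\mathbb E_{(x,y)\in\text{batch }j}\big[(f(x)-y)\,\sigma'(\langle x,\theta_i\rangle)\,x\big].\tag{9}$$

This is gradient descent on the squared loss with the gradient of neuron $i$ divided by $c_i$, as in Wang et al. (2025). A *run* is any finite sequence of batches with $|x|,|y|\le1$, together with step sizes $\eta_j\ge0$ of sum at most $T$.

The error of a ticket is the largest difference between the two outputs over all runs and inputs. The ticket is therefore chosen before the task. Let $\mathcal E_T(n)$ be the error of the best ticket, in the worst case over initializations on $(D,s)$-sets.

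**Theorem 4 (Sharp dynamical lottery tickets).** *The quantity $\mathcal E_T(n)$ satisfies both bounds in (7), with $c$ and $C$ depending only on $s$ and $T$.*

To leading order in the exponent, reproducing every run of bounded duration costs no more than reproducing the untrained network.

## 6 Neural Scaling Laws in High Dimension

Let the objects be $d$ samples from a distribution on a $(D,s)$-set. Suppose the per-sample loss belongs to $\mathcal G$ for every value of the model parameters. Suppose also that the empirical loss is uniformly within $O(d^{-\alpha})$ of the population loss.

Compression changes the empirical loss uniformly by at most the bound in (7). A minimizer of the compressed loss therefore has excess population loss at most

$$O(d^{-\alpha})+2\exp\Big[-(1-C\sqrt\omega)\frac sD S(n)\Big].$$

For large $d$ the second term dominates. In the range $D\log m\ll\log n\ll m$, it has the form

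$$n^{-\alpha(n)},\qquad \alpha(n)\sim\frac{s\log n}{2D\log(m/\log n)}.$$

This is a power law whose exponent grows with $\log n$, and the ambient dimension enters only through a logarithm. In this range, low intrinsic dimension removes most of the curse of dimensionality.

When $\log n\gg m\gg D\log m$, the size needed to preserve the whole loss landscape to accuracy $\varepsilon$ is, in the worst case,

$$n=\Big((e+o(1))\,\frac{D\log(1/\varepsilon)}{s\,m^2}\Big)^{m}.$$

Here the exponent is $m$ for every fixed smoothness $s$. Intrinsic dimension lowers only the base.

## 7 Discussion and Outlook

We determined the optimal compression error for low-dimensional data, including the leading constant in its exponent. Dimension and smoothness matter only through $D/s$. The optimal method matches many moments globally and progressively fewer in smaller cells.

The result has three limitations. It is a worst-case law, and the hard set depends on $n$. It becomes sharp only for $n$ beyond a large power of $m^D$, and we have not tested the algorithm at practical sizes. For $s\ge2$, the algorithm also needs local Taylor polynomials of the surface.

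Two questions remain open here. One is the crossover from the Monte Carlo rate to (7) when $n$ is polynomial in $m$. The other is the effect of noise off the surface, which should remove the finest scales from the sum (1).

## Appendix A: Lemmas and Proof of the Upper Bound

### A.1 The function $S$

We use the identities $N_k=\prod_{i=1}^k(1+m/i)=\prod_{i=1}^m(1+k/i)$.

**Lemma 1.** *We have $\kappa(u)\le12S(u)/H$ for all $u\ge n$. Consequently, for $t\ge0$,*

$$S(ne^{-t})\ge(1-12t/H)\,S(n),\qquad S(ne^t)\le e^{12t/H}S(n).$$

*Proof.* Let $k=\lfloor(\kappa(u)-1)/2\rfloor$. Then $N_{2k}\le u$ and $S(u)\ge\frac12\kappa(u)\log(u/N_k)$. It suffices to show that $\log(u/N_k)\ge H/6$. This is clear if $k=0$. If $k\ge m$, it follows from $N_{2k}/N_k\ge(3/2)^m$.

If $1\le k<m$, put $y=m/k\ge1$. Then

$$\log N_k\le k\big(1+\log(1+y)\big)\le5k\log(1+y/2)\le5\log(N_{2k}/N_k).$$

Hence $\log N_k\le\frac56\log N_{2k}\le\frac56\log u$, as required.

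The two consequences follow because $S$, as a function of $\log u$, has the nondecreasing derivative $\kappa(u)$ almost everywhere. ∎

### A.2 Curved boxes

For $c\in X_0$, define the complex box

$$Q(c,r)=\{(t,u)\in\mathbb C^m:\ |t-c|<r,\ |u-P_c(t)|<r^s\}.$$

For $s=1$ this is the complex ball of radius $r$ about $c$.

**Lemma 2.** *Let $c,c'\in X_0$ and $0<\lambda\le1/4$.*

1. *If $|c-c'|\le r$, then $Q(c,r)\subset Q(c',2r)$.*
2. *Every point of $Q(c,\rho/5)$ is at distance less than $\rho$ from $B$.*
3. *Let $F$ be holomorphic on $Q(c,r)$ with $|F|\le M$, and let $k\ge1$. Some linear combination $p$ of the monomials (4) satisfies $|F-p|\le M(4\lambda)^{sk}$ on $Q(c,2\lambda r)$.*

*Proof.* Parts 1 and 2 are immediate for $s=1$, so assume $s\ge2$ for these parts. Splitting into real and imaginary parts shows that a real $i$-linear map of norm $a$ has size at most $a(2|z|)^i$ at $(z,\dots,z)$, for complex $z$.

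For $i<s$, Taylor's theorem bounds the $i$-th derivative of $P_c-P_{c'}$ at $c$ by $r^{s-i}$. So for complex $t$ with $|t-c|<r$,

$$|P_c(t)-P_{c'}(t)|\le\sum_{i<s}r^{s-i}(2r)^i=(2^s-1)r^s.$$

This gives part 1.

For $r=\rho/5$ and $|t-c|<r$, we have $|P_c(t)-\varphi(c)|\le e^{2r}-1\le3r$. Every point of $Q(c,r)$ is thus at distance less than $5r$ from $(c,\varphi(c))\in B$. This gives part 2.

For part 3, use the coordinates $z=t-c$ and $v=u-P_c(t)$, in which the box is a product of balls. Group the Taylor series as $F=\sum_aF_a$, where $F_a$ collects the terms $z^\beta v^\alpha$ with $|\beta|+s|\alpha|=a$.

At a point of $Q(c,2\lambda r)$, the function $\zeta\mapsto F(\zeta z,\zeta^sv)$ is holomorphic and bounded by $M$ for $|\zeta|\le1/(2\lambda)$. Its Taylor coefficients are the $F_a(z,v)$, so $|F_a(z,v)|\le M(2\lambda)^a$. Take $p=\sum_{a<sk}F_a$. The remainder is at most $2M(2\lambda)^{sk}\le M(4\lambda)^{sk}$. ∎

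### A.3 Theorem 1

*Proof.* If $J=0$, the first bound is trivial. Otherwise, level $j$ imposes at most

$$(6/r_j)^D\,s^D\,N_{k_j-1}\le n2^{-j}$$

real linear constraints, so there are at most $n$ in total. By Carathéodory's theorem, a nonnegative combination of vectors in $\mathbb R^n$ is a nonnegative combination of at most $n$ of them. This makes Step 3 possible. The masses of the level-one cells are preserved, so $\mu'$ has mass one.

Fix $g\in\mathcal G$. We assign a remainder $R_c$ to every center, going down the tree. For $c\in C_1$, apply Lemma 2(3) to $g$ on $Q(c,r_0)$ with $k=k_1$, and put $R_c=g-p_c$. Lemma 2(2) allows this.

For $c\in C_j$ with parent $c'$, we have $Q(c,r_{j-1})\subset Q(c',2r_{j-1})$. Apply Lemma 2(3) to $R_{c'}$ on $Q(c,r_{j-1})$ with $k=k_j$, and put $R_c=R_{c'}-p_c$. By induction,

$$|R_c|\le(4\lambda)^{s(k_1+\dots+k_j)}\quad\text{on }Q(c,2r_j).$$

An object with coordinate $t$ lies in $Q(t,r_J)$. By Lemma 2(1), it lies in $Q(c,2r_J)$ for the center $c\in C_J$ to which it is attached. Hence, on all objects,

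$$\Big|g-\sum_{j=1}^J\sum_{c\in C_j}p_c\,\mathbf 1_{\mathrm{cell}(c)}\Big|\le(4\lambda)^{s(k_1+\dots+k_J)}.$$

The double sum has the same integral under $\mu$ and $\mu'$, which proves the first bound.

For (5), take $\lambda=e^{-\Lambda}$, and put $a=D\Lambda+\log2$ and $n_0=n(\rho/30s)^D$. Then $k_j=\kappa(n_0e^{-ja})$. By (3) and monotonicity,

$$\sum_{j\ge1}k_j\ge\frac{S(n_0e^{-a})}{a}\ge\frac{S\big(n(\rho\lambda/60s)^D\big)}{D(\Lambda+\log2)}.$$

Finally, $(\Lambda-\log4)/(\Lambda+\log2)\ge1-3/\Lambda$. ∎

## Appendix B: The Multiscale Rate Is Optimal

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ on $\mathbb R^m$, so that $\dim\mathcal P_k=N_k$. The *$k$-jet* of a polynomial at a point is the list of its derivatives of orders $0,\dots,k$ there.

### B.1 Three lemmas

**Lemma 3.** *For $0\le k\le K$, there is a set $Y\subset\mathbb R^m$ with $|Y|\le4m^2N_K/N_k$ such that every nonzero $p\in\mathcal P_K$ has a nonzero $k$-jet at some point of $Y$.*

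*Proof.* Put $K'=\lfloor K/m\rfloor$ and $L=K+K'$. We first claim that for every subspace $U\subset\mathcal P_L$, the $k$-jet map at some real point has rank at least $(N_k/N_L)\dim U$ on $U$.

Complexify, and identify $\mathcal P_L$ with the forms of degree $L$ on $\mathbb C^{m+1}$. With an invariant inner product, these form an irreducible unitary representation of $\mathrm U(m+1)$. For $z\in\mathbb{CP}^m$, let $\Pi_z$ be the orthogonal projection whose kernel consists of the forms with zero $k$-jet at $z$. It has rank $N_k$.

The invariant average of $\Pi_z$ commutes with the group, so by Schur's lemma it equals $(N_k/N_L)I$. If $\Pi_U$ is the orthogonal projection onto $U$, then

$$\mathbb E_z\operatorname{rank}(\Pi_z|_U)\ge\mathbb E_z\operatorname{tr}(\Pi_U\Pi_z)=(N_k/N_L)\dim U.$$

The hyperplane at infinity has measure zero, so the required rank is reached at a point of $\mathbb C^m$. A minor witnessing that rank is a nonzero polynomial in the point. It is therefore nonzero at some real point, which proves the claim.

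Start with $U_0=\mathcal P_L$. Choose a point for $U_i$ by the claim, and let $U_{i+1}$ be the kernel in $U_i$ of the $k$-jet map at that point. Then $\dim U_i\le N_Le^{-iN_k/N_L}$. Stop after

$$i=\big\lfloor(N_L/N_k)\log(N_L/N_{K'})\big\rfloor+1$$

steps, so that $\dim U_i<N_{K'}$. Let $Y$ be the set of chosen points. If a nonzero $p\in\mathcal P_K$ had zero $k$-jets on all of $Y$, then $U_i$ would contain $p\,\mathcal P_{K'}$. That space has dimension $N_{K'}$, a contradiction.

Finally, $N_L/N_K\le(1+1/m)^m\le e$ and $N_L/N_{K'}\le(m+1)^m$. Thus

$$|Y|\le em\log(m+1)\,N_K/N_k+1\le4m^2N_K/N_k.\qquad∎$$

**Lemma 4.** *Let $W$ be a polynomial of degree at most $\Delta$ in $q$ variables, and let $b$ be the coefficient of a monomial $y^\beta$ with $|\beta|=\Delta$. Then $\max_{[-a,a]^q}|W|\ge(a/2)^\Delta|b|$.*

*Proof.* Substitute $y_i=a\cos\phi_i$. Only $y^\beta$ contributes to the Fourier coefficient at frequency $\beta$, which therefore equals $(a/2)^\Delta b$. ∎

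**Lemma 5 (Sigmoids control moments).** *Let $m\ge4$ and $K\ge1$. Suppose two probability measures $\mu,\mu'$ on $B$ differ by at most $\varepsilon\le1$ on every feature (2). Then, for an absolute constant $C_0$ and all $|\alpha|\le K$,*

$$\Big|\int w^\alpha\,d(\mu-\mu')\Big|\le m^{C_0K}\varepsilon^{1-2/m}.$$

*Proof.* Fix a real $x$ with $|x|\le1$, and let

$$\Phi(\zeta)=\frac12\int\sigma\big(\zeta\langle x,(w,1)\rangle\big)\,d(\mu-\mu').$$

Since $\sqrt2<\pi/2$, the function $\Phi$ is holomorphic near the closed unit disc and satisfies $|\Phi|\le1$ on it. On $[-1,1]$ it satisfies $|\Phi|\le\varepsilon$.

In either half-disc, the harmonic measure of the circular arc seen from $\zeta$ is

$$\frac2\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big|\le2|\zeta|.$$

Subharmonicity of $\log|\Phi|$ gives $|\Phi|\le\varepsilon^{1-2/m}$ on $|\zeta|=1/m$.

Let $k$ be the odd element of $\{K,K+1\}$. The expansion

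$$\sigma(z)=\frac12+\sum_{j\ge0}\frac{2z}{z^2+\pi^2(2j+1)^2}$$

shows that the $k$-th Taylor coefficient of $\sigma$ has modulus at least $2\pi^{-k-1}$. Cauchy's estimate for $\Phi$ now gives

$$\Big|\int\langle x,(w,1)\rangle^k\,d(\mu-\mu')\Big|\le\pi^{k+1}m^k\varepsilon^{1-2/m}.$$

This integral is a form of degree $k$ in $x$. Its coefficients are positive integer multiples of the moment differences of orders at most $k$, and each such difference occurs. Apply Lemma 4 with $a=(m+1)^{-1/2}$. ∎

### B.2 A low-dimensional set with a large determinant

**Lemma 6.** *Let $K\ge1$ and $N=N_K$, and let $\Lambda,\tau$ be as in Theorem 2. Some $(D,s)$-set contains points $w_1,\dots,w_N$ whose determinant $W=\det(w_i^\alpha)_{i\le N,\,|\alpha|\le K}$ satisfies*

$$\frac1N\log\frac1{|W|}\le\frac{s\Lambda}{\tau}S(N)+C_s(\Lambda+\log m)K.$$

*Proof.* Put $\lambda=e^{-\Lambda}$. Since $\tau>0$, we have $\lambda<1/16$.

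**Step 1: the tree.** Let $k_j$ be the least $k\ge0$ with $N_k\ge Ne^{-j\tau}$. Thus $k_0=K$. Let $J$ be the first index with $k_J=0$. Since $k_j\le\kappa(Ne^{-j\tau})$, equation (3) gives

$$E:=k_1+\dots+k_J\le S(N)/\tau.$$

For $1\le j\le J$, take $Y_j$ from Lemma 3, for degree $k_{j-1}$ and jet order $k_j$. By minimality, $N_{k_{j-1}}\le(m+1)Ne^{-(j-1)\tau}$. Hence

$$|Y_j|\le8m^3e^\tau=(16\lambda)^{-D}.\tag{10}$$

Enumerate $Y_j$ as $y_{j,1},y_{j,2},\dots$. A *node* of level $j$ is a word $v=(v_1,\dots,v_j)$ with $1\le v_i\le|Y_i|$. The *leaves* are the nodes of level $J$. With a formal variable $\xi$, assign to each leaf the point

$$x_v(\xi)=\sum_{j=1}^J\xi^{j-1}y_{j,v_j}.$$

**Step 2: order of vanishing.** Call a polynomial with coefficients in $\mathbb R[[\xi]]$ *primitive* if its reduction modulo $\xi$ is nonzero. We claim that every primitive $p_0$ of degree at most $K$ satisfies $\operatorname{ord}_\xi p_0(x_v(\xi))\le E$ at some leaf $v$.

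Suppose $p_{j-1}$ is primitive and its reduction has degree at most $k_{j-1}$. Choose $y=y_{j,v_j}$ at which this reduction has a nonzero $k_j$-jet. Then

$$p_{j-1}(y+\xi z)=\sum_\alpha b_\alpha(\xi)\,\xi^{|\alpha|}z^\alpha,$$

where $b_\alpha\in\mathbb R[[\xi]]$, and $b_\alpha(0)\ne0$ for some $|\alpha|\le k_j$. We can therefore write this expression as $\xi^{e_j}p_j(z)$, with $p_j$ primitive and $e_j\le k_j$. Terms with $|\alpha|>e_j$ vanish in the reduction of $p_j$. That reduction thus has degree at most $k_j$, and the induction continues.

At the last level, the reduction of $p_J$ is a nonzero constant. Hence $p_0(x_v(\xi))=\xi^{e_1+\dots+e_J}p_J(0)$ has order at most $E$, as claimed.

Consider the matrix $(x_v(\xi)^\alpha)$, with rows indexed by leaves and columns by $|\alpha|\le K$. By the claim, it has rank $N$. Let $\xi^{a_1},\dots,\xi^{a_N}$ be the diagonal of its Smith normal form over $\mathbb R[[\xi]]$.

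The $i$-th vector of the corresponding column basis is a primitive polynomial whose values at all leaves are divisible by $\xi^{a_i}$. So $a_i\le E$. The greatest common divisor of the $N\times N$ minors is $\xi^{a_1+\dots+a_N}$, so some minor has order at most $NE$. Fix its $N$ leaves.

**Step 3: a numerical bound.** Now regard all coordinates of the $y_{j,i}$ as indeterminates. The chosen minor is homogeneous in them, of degree $\Delta=\sum_{|\alpha|\le K}|\alpha|\le NK$. A variable of level $j$ always appears multiplied by $\xi^{j-1}$. The minor therefore has the form

$$V(y,\xi)=\sum_{|\beta|=\Delta}n_\beta\,\xi^{e(\beta)}y^\beta,\qquad n_\beta\in\mathbb Z,$$

where $e(\beta)$ is determined by $\beta$. By Step 2, some $n_\beta\ne0$ has $e(\beta)\le NE$. The corresponding coefficient of $V(y,\lambda^s)$ has modulus at least $\lambda^{sNE}$.

We next add fixed offsets $q_i$. For $s=1$, take all $q_i=0$. For $s\ge2$, take a maximal $4\lambda$-separated set $\{q_i\}$ in the ball of radius $1/4$ in $\mathbb R^D\times\{0\}$. By volume it has at least $(16\lambda)^{-D}$ elements, which is enough by (10). For each node $v$ of level $j$, define

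$$w_v=\sum_{i=1}^j\big(\lambda^{i-1}q_{v_i}+\lambda^{s(i-1)}y_{i,v_i}\big).$$

The determinant $W(y)=\det(w_v^\alpha)$ on the chosen leaves has degree $\Delta$ in $y$. Its top homogeneous part is $V(y,\lambda^s)$, because the offsets affect only terms of lower degree.

Let $0<\gamma\le1/8$ be a constant depending only on $s$, fixed in Step 4. Put $a=\gamma\lambda^s/\sqrt m$. Lemma 4 provides real vectors $y_{j,i}$ with $|y_{j,i}|\le\gamma\lambda^s$ for which

$$|W|\ge(a/2)^{NK}\lambda^{sNE}.$$

This is the asserted determinant bound.

**Step 4: the leaves form a $(D,s)$-set.** They lie in $B$, since $|w_v|\le(\frac14+\frac18)/(1-\lambda)<1$.

Let $s=1$ and $\gamma=1/8$. By (10), there are at most $\lambda^{-Dj}$ nodes of level $j$. The leaves below any one of them lie in a ball of radius $\lambda^{j+1}$. For $0\le j<J$ and $\lambda^{j+1}\le r\le\lambda^j$, at most $r^{-D}$ balls of radius $r$ therefore cover the leaves. For $r\le\lambda^J$, there are at most $r^{-D}$ leaves in total.

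Let $s\ge2$. Write $t_v$ for the first $D$ coordinates of $w_v$, and $y^\perp_{j,i}$ for the last $m-D$ coordinates of $y_{j,i}$. For a node of level $j\ge1$, let $U_v\subset\mathbb R^D$ be the ball of radius $\lambda^j$ about $t_v$.

Sibling centers are at distance at least $4\lambda^j-2\gamma\lambda^{sj}\ge3\lambda^j$, so sibling balls are disjoint. Each child's ball lies in the concentric half of $U_v$, because $\frac14+\frac\lambda8+\lambda<\frac12$.

Fix a smooth cutoff $\chi(t)=\chi_0(|t|^2)$ that equals $1$ for $|t|\le1/2$ and is supported in $|t|<1$. Its derivatives of orders $1,\dots,s$ have operator norm at most some $A_s$, independent of $D$. Take $\gamma=\min\{1/8,1/A_s\}$, and set

$$\varphi(t)=\sum_{j=1}^J\ \sum_{v\text{ of level }j}\lambda^{s(j-1)}\,y^\perp_{j,v_j}\,\chi\Big(\frac{t-t_v}{\lambda^j}\Big).$$

At $t_v$ for a leaf $v$, the cutoffs of $v$ and its ancestors equal $1$, and all others vanish. So every leaf lies on the graph of $\varphi$.

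The shells on which the cutoffs have nonzero derivatives are pairwise disjoint. On a shell of level $j$, the $i$-th derivative of $\varphi$ has norm at most $\gamma A_s\lambda^{(s-i)j}\le1$ for $1\le i\le s$. Off the shells these derivatives vanish. ∎

### B.3 Theorem 2

*Proof.* Take $K=\kappa(m^3n)$ and $N=N_K$, so that $m^3n<N\le m^5n$. Let $w_1,\dots,w_N$ be the points of Lemma 6. For a probability measure $\nu$ on $B$, write

$$M(\nu)=\Big(\int w^\alpha d\nu\Big)_{1\le|\alpha|\le K}\in\mathbb R^{N-1}.$$

The moment vectors of probability measures on $\{w_1,\dots,w_N\}$ fill a simplex $\Sigma$ of volume $|W|/(N-1)!$. Those of empirical measures are dense in $\Sigma$.

The features (2) take values in a compact subinterval of $(0,1)$, so $\mathcal E_\sigma(n)<1$. Choose any $\varepsilon$ with $\mathcal E_\sigma(n)<\varepsilon\le1$, and put $\delta=m^{C_0K}\varepsilon^{1-2/m}$. We claim that

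$$\Big(1-\frac1m\Big)\log\frac1\delta\le\frac{s\Lambda}{\tau}S(N)+C_s(\Lambda+\log m)K,\tag{11}$$

after enlarging $C_s$. This is clear if $\delta\ge1$, so assume $\delta<1$.

Let $Z$ be the compact set of moment vectors of probability measures on $B$ with at most $n$ atoms. By Lemma 5 and density, every point of $\Sigma$ is within $\delta$ of $Z$ in the maximum norm.

Monomials of degree at most $K$ are bounded by $1$ and $K$-Lipschitz on $B$. Round the atoms to a $\delta/(2K)$-net of $B$, and round the weights to a $\delta/2$-net in $\ell^1$. This covers $Z$ by at most $(5K/\delta)^P$ cubes of half-side $\delta$, where $P=n(m+1)$. Doubling these cubes covers $\Sigma$, so

$$\frac{|W|}{(N-1)!}\le\Big(\frac{5K}\delta\Big)^P(4\delta)^{N-1}.$$

Since $P+1\le m^2n<N/m$, it follows that

$$\Big(1-\frac1m\Big)\log\frac1\delta\le\frac1N\log\frac1{|W|}+\log(20KN).$$

Lemma 6 and $N\le(m+1)^K$ now give (11).

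Substitute the definition of $\delta$ into (11). Use $(1-1/m)(1-2/m)\ge1-3/m$, together with $S(N)\le S(m^5n)$ and $K\le\kappa(m^5n)$. Letting $\varepsilon$ decrease to $\mathcal E_\sigma(n)$ proves (6). ∎

## Appendix C: Proof of the Compression Law

*Proof of (7).* Implied constants depend only on $s$ and $\rho$. Since $\omega\ge(\log m)/m$, a small $\omega$ forces $m$ to be large and $1/m\le\omega$. Choose

$$\Lambda=\frac{\log m}{\sqrt\omega},\qquad\text{so that}\qquad\frac{\log m}\Lambda=\frac{D\Lambda}H=\sqrt\omega.$$

In (5), the argument of $S$ is $ne^{-t}$ with $t=O(D\Lambda)$. Lemma 1 gives $S(ne^{-t})\ge(1-O(\sqrt\omega))S(n)$, and we also have $3/\Lambda=O(\sqrt\omega)$. The prefactor $2$ is absorbed because $S(n)/D\ge(\log n)/D\ge1/\omega$. This proves the upper bound.

In (6), we have $\tau=D\Lambda(1-O(\sqrt\omega))>0$. Lemma 1 gives

$$S(m^5n)\le(1+O(\omega))\,S(n),\qquad\kappa(m^5n)=O\big(S(n)/H\big).$$

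The first term on the right of (6) is therefore at most $(1+O(\sqrt\omega))\,sS(n)/D$. The second is $O(\Lambda S(n)/H)=O(\sqrt\omega\,S(n)/D)$. This proves the lower bound. ∎

*Proof of (8).* Let $K=\kappa(n)$, so that $N_{K-1}\le n<N_K$. Since $N_K\le(m+1)^K$ and $\omega\to0$, we have $K\to\infty$. Moreover,

$$\log N_K=\sum_{i=1}^K\log\Big(1+\frac mi\Big),\qquad S(N_K)=\sum_{i=1}^Ki\log\Big(1+\frac mi\Big),$$

and $S(N_{K-1})\le S(n)\le S(N_K)$.

Suppose $(\log n)/m\to0$. Then $K/m\to0$, because $N_{K-1}\ge2^{\min\{K-1,m\}}$. Uniformly for $i\le K$,

$$\log(1+m/i)=\log(m/K)+\log(K/i)+o(1).$$

Summing gives $\log n\sim K\log(m/K)$ and $S(n)\sim\frac12K^2\log(m/K)$. The first relation implies $\log(m/\log n)\sim\log(m/K)$, and the first case follows.

Suppose $(\log n)/m\to\infty$. Then $K/m\to\infty$, because $N_K\le2^{m+K}$. We have $i\log(1+m/i)\le m$, and the ratio of the two sides tends to $1$ as $i/m\to\infty$. Hence $S(n)\sim mK$. Finally, $K^m\le m!\,n\le(K+m)^m$ gives $K\sim(m/e)n^{1/m}$, and the second case follows. ∎

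## Appendix D: Proof of the Dynamical Lottery Ticket Theorem

*Proof of Theorem 4.* The empty run gives $\mathcal E_T(n)\ge\mathcal E_\sigma(n)$, and hence the lower bound.

For the upper bound, take $\rho=e^{-4T}$. Let $\mu'$ be the output of Algorithm 1, with $\lambda=e^{-\Lambda}$ as in Appendix C, and let $\varepsilon$ be its error on $\mathcal G$. Fix a run.

Let $f_j$ and $f'_j$ be the outputs of the original network and of the ticket after $j$ steps. Applying (9) with the original network's residuals to an arbitrary initial point $(w,1)$ defines maps $w\mapsto\Psi_j(w)$. The ticket's residuals likewise define maps $\Psi'_j$. Then

$$f_j(x)=\int\sigma(\langle x,\Psi_j\rangle)\,d\mu,\qquad f'_j(x)=\int\sigma(\langle x,\Psi'_j\rangle)\,d\mu'.$$

All residuals have modulus at most $2$. On the strip $|\operatorname{Im}z|\le1$, the identity $\sigma'(z)=\sigma(z)\sigma(-z)$ gives $|\sigma'|\le1$ and $|\sigma''|\le2$.

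Compare a complex trajectory with a real one. As long as their distance is at most $1$, step $j$ increases it by a factor of at most $1+4\eta_j$. Trajectories that start less than $\rho$ apart therefore stay less than $1$ apart. It follows that $w\mapsto\sigma(\langle x,\Psi_j(w)\rangle)$ belongs to $\mathcal G$ for all $j$ and all real $|x|\le1$.

Put $u_j=\sup_{w\in B}|\Psi_j(w)-\Psi'_j(w)|$, so that $u_0=0$. We obtain

$$\sup_{|x|\le1}|f_j(x)-f'_j(x)|\le\varepsilon+u_j,\qquad u_{j+1}\le(1+4\eta_j)u_j+\eta_j(\varepsilon+u_j).$$

Thus $\varepsilon+u_{j+1}\le(1+5\eta_j)(\varepsilon+u_j)$, and the outputs never differ by more than $e^{5T}\varepsilon$. The ticket does not depend on the run. Since $S(n)/D\ge1/\omega$, the factor $e^{5T}$ is absorbed into the constant $C$ in (7). ∎
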